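# The Price of Dropping the Gradient Correction in Off-Policy Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference (TD) algorithms, including GTD2, TDC and backstepping TD, differentiate the value estimate at the next state. Semi-gradient algorithms only evaluate it there, and rely on devices such as target networks for stability. We determine the statistical cost of this restriction.

Consider off-policy evaluation from independent transitions with $n$ linear features. Let $R$ bound the Lipschitz constant of the projected Bellman operator, and let $\sigma$ bound the singular values of the normalized TD matrix from below. Backstepping TD reaches mean squared error $\varepsilon$ from $O(n/\varepsilon)$ transitions. For algorithms that query each next state at most $m$ times, we prove that the minimax number of transitions is $\Theta(n/\varepsilon)$ if $R<1+\sigma$, and $\tilde\Theta(n/\varepsilon+n^2/m)$ if $R\ge1+\sigma$.

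The lower bound allows unlimited memory and computation, adaptive replay, and arbitrary nonlinear target networks with finite-precision outputs. It holds on well-conditioned problems whose value function is exactly linear. Below the threshold, a single time-scale controller attains the optimal rate, even where TD and fitted value iteration are both unstable.

## 1 Introduction

Many reinforcement learning systems learn values by bootstrapping from off-policy data. With function approximation, this can diverge (Baird, 1995; Tsitsiklis & Van Roy, 1996). One remedy adds a *gradient correction*, which moves the weights along the feature vector of the next state. This gives GTD2 and TDC (Sutton et al., 2009) and their regularized variants (Ghiassian et al., 2020). Another remedy keeps the semi-gradient update and adds target networks and replay (Mnih et al., 2015). The second is far more common in practice.

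Lim & Lee (2023) recast the first remedy as a control problem. They fix an O.D.E. driven by the TD matrix $A$ and stabilize it by backstepping. This recovers the known algorithms and yields a new one, backstepping TD (BTD). The resulting controllers differ in many ways, but all contain the term $A^\top\lambda$, which cancels a cross term in the Lyapunov function. That term is the gradient correction.

We ask whether any controller can do without it at no loss. The controller may be nonlinear, time-varying, randomized and of any order. Our contributions are the following.

- We prove that on a family of well-conditioned problems, every semi-gradient algorithm with $m$ queries per transition needs $\tilde\Omega(n^2/m)$ transitions to improve on the estimate zero. BTD needs $O(n)$. The bound is tight up to logarithms.
- We locate the exact boundary of this phenomenon, $R=1+\sigma$.
- We design a controller without $A^\top$ that has the optimal rate everywhere below the boundary.

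Earlier comparisons concern particular algorithms. Perdomo et al. (2023) showed that fitted Q-iteration needs a spectral condition that least-squares TD does not. Zhang et al. (2021), Fellows et al. (2023) and Wu et al. (2025) studied when target networks stabilize TD.

The closest lower bound is due to Dereziński, Epperly & Meyer (2026); see also Halikias et al. (2026). They show that solving a system with a Haar orthogonal matrix takes $\Omega(n)$ exact matrix–vector products when the transpose is unavailable. We use the same random matrix. Their theorem, however, gives only $mN=\Omega(n)$ for $N$ transitions, and so does not separate the two remedies. A separation requires showing that an adaptive algorithm cannot share its noisy samples among the products.

The rate $n^2/m$ also occurs in mean estimation under communication constraints (Barnes et al., 2020). The difference here is that the product of the unknown matrix with any chosen vector can be estimated from $O(n)$ samples, and the matrix's rows are dependent.

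## 2 Preliminaries

### 2.1 Markov decision process

Consider a Markov decision process with a measurable state space, finitely many actions, possibly random rewards, and discount $\gamma\in(0,1)$. Let $\pi$ be the target policy and $v^\pi$ its value function. Let $\mu$ be a behavior policy that covers $\pi$ and has stationary distribution $d^\mu$.

As in Lim & Lee (2023), the transitions $(s_k,a_k,r_k,s_k')$ are independent, with $s_k\sim d^\mu$ and $a_k\sim\mu(\cdot|s_k)$. For a feature map $\phi$ into $\mathbb R^n$, write $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$ and $\rho_k=\pi(a_k|s_k)/\mu(a_k|s_k)$. Define

$$C=\mathbb E[\phi_k\phi_k^\top],\quad B=\gamma\mathbb E[\rho_k\phi_k\phi_k'^\top],\quad A=C-B,\quad b=\mathbb E[\rho_kr_k\phi_k],\quad M=C^{-1/2}BC^{-1/2}.$$

The TD fixed point is $\xi^*=A^{-1}b$. Norms are Euclidean or spectral. The number $\|M\|$ is the Lipschitz constant of the projected Bellman operator on the feature span in $L^2(d^\mu)$.

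**Definition 2.1.** For $R>0$, $\sigma\in(0,1]$ and $\Lambda\ge1$, the class $\mathcal P_n(R,\sigma,\Lambda)$ consists of the problems with

$$\|M\|\le R,\qquad \sigma_{\min}(I-M)\ge\sigma, \tag{1}$$

and with $C\succeq I/\Lambda$, $\rho_k\le\Lambda$, $\mathbb Er_k^4\le\Lambda$, and $\mathbb E(w^\top\phi_k)^4\le\Lambda$ for all unit vectors $w$.

On-policy problems satisfy (1) with $R=\gamma$ and $\sigma=1-\gamma$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on fixed parameters such as $\gamma,R,\sigma,\Lambda$, but never on $n,m,N,\varepsilon$. In particular, $\|A\|$, $\|A^{-1}\|$, $\|B\|$, $\|C\|$ and $\|\xi^*\|$ are at most $K$ on the class.

### 2.2 Semi-gradient temporal difference learning

Let $\delta_k(\xi)=r_k+\gamma\phi_k'^\top\xi-\phi_k^\top\xi$. TD-learning moves along $\rho_k\delta_k(\xi_k)\phi_k$, so it uses the next state only through one scalar. We take this property as the definition.

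**Definition 2.2.** An *$m$-semi-gradient algorithm* knows $\phi,\pi,\mu$ and receives $(s_i,a_i,r_i)_{i\le N}$. It accesses the next states only through queries. A query names an index $i$ and returns one of the following:

- the exact real number $w^\top\phi(s_i')$, for a chosen vector $w$;
- the bit $f(s_i')$, for an arbitrary chosen measurable function $f$ into $\{0,1\}$.

The index and the query may depend measurably on a random seed and on everything seen so far. Each index is queried at most $m$ times.

A neural target network with a 32-bit output is evaluated by 32 binary queries. The definition therefore covers any architecture, optimizer, preconditioner, target schedule and replay priority. Reading all of $\phi_i'$, as the gradient correction does, takes $n$ linear queries.

Let $N_m(\varepsilon)$ be the least $N$ for which some $m$-semi-gradient algorithm returns $\hat\xi$ with $\mathbb E\|\hat\xi-\xi^*\|^2\le\varepsilon$ on every problem in $\mathcal P_n(R,\sigma,\Lambda)$.

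### 2.3 Stochastic approximation and O.D.E. approach

The following standard estimate turns a Lyapunov function into a rate. Its proof is in Appendix A.2.

**Lemma 2.1.** Let $(F_k,f_k)$ be i.i.d. with mean $(F,f)$, and let $Fw^*+f=0$ with $\|w^*\|\le K$. Suppose that some symmetric $W$ satisfies $cI\preceq W\preceq KI$ and $WF+F^\top W\preceq-cI$. Suppose also that

$$\mathbb E\|F_kw+f_k\|^2\le Kn(1+\|w-w^*\|^2)\quad\text{for all }w. \tag{2}$$

Then, for suitable constants in $\alpha_k=K_1/(k+K_2n)$, the recursion $w_{k+1}=w_k+\alpha_k(F_kw_k+f_k)$ started at zero satisfies $\mathbb E\|w_N-w^*\|^2\le Kn/N$.

Every recursion below satisfies (2) by Cauchy–Schwarz, because $\mathbb E\|\phi_k\|^4\le\Lambda n^2$ and $\phi_k'$ has the same law as $\phi_k$.

## 3 Designing TD-learning without the gradient correction

This section proves the following result.

**Theorem 3.1.** Fix $\gamma\in(0,1)$, $\sigma\in(0,1]$, $R>0$ and $\Lambda\ge\Lambda_0(\gamma,\sigma)$. There are constants $n_0$ and $\varepsilon_0>0$ such that the following hold for $n\ge n_0$, $1\le m\le n$ and $0<\varepsilon\le\varepsilon_0$.

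**(a)** BTD reaches mean squared error $\varepsilon$ on $\mathcal P_n(R,\sigma,\Lambda)$ from $Kn/\varepsilon$ transitions.

**(b)** If $R<1+\sigma$, then $cn/\varepsilon\le N_m(\varepsilon)\le Kn/\varepsilon$.

**(c)** If $R\ge1+\sigma$, then

$$c\left(\frac n\varepsilon+\frac{n^2}{m\log^{13}n}\right)\le N_m(\varepsilon)\le K\left(\frac n\varepsilon+\frac{n^2\log n}{m}\right).$$

The main work is the lower bound in (c). Below, $x=\xi-\xi^*$, and time subscripts in O.D.E.s are omitted.

### 3.1 Backstepping TD

For a fixed parameter $\eta$, the BTD dynamics in the coordinate $z=x-\eta\lambda$ are (Lim & Lee, 2023)

$$\dot\lambda=-C\lambda-Az,\qquad \dot z=A^\top\lambda.$$

The case $\eta=0$ is GTD2. The function $V=\|\lambda\|^2+\|z\|^2+\iota\lambda^\top Az$ has derivative

$$\dot V=-2\lambda^\top C\lambda+\iota\left(\|A^\top\lambda\|^2-\lambda^\top CAz-\|Az\|^2\right).$$

For a small constant $\iota>0$, both $V$ and $-\dot V$ are comparable to $\|\lambda\|^2+\|x\|^2$. Lemma 2.1 gives Theorem 3.1(a).

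### 3.2 Removing the correction below the threshold

The matrix $A^\top$ is useful because $A^\top A$ is positive definite. When $R<1+\sigma$, a polynomial in $M$ can play the same role. We find it by continuing the TD fixed point analytically in the discount factor, a classical way of summing a Neumann series (Niethammer & Varga, 1983).

**Lemma 3.1.** If $R<1+\sigma$, there is a real polynomial $\psi(z)=\sum_{j=0}^dc_jz^j$, depending only on $R$ and $\sigma$, such that

$$\|I-\psi(M)(I-M)\|\le\tfrac12$$

for every matrix $M$, of any size, that satisfies (1).

*Proof.* For $t\in[0,1]$, the identity $I-tM=t(I-M)+(1-t)I$ and the bound $\|M\|\le R$ give

$$\sigma_{\min}(I-tM)\ge\max\{t(1+\sigma)-1,\ 1-tR\}\ge\nu:=\frac{1+\sigma-R}{1+\sigma+R}.$$

Hence $\|(I-tM)^{-1}\|\le2/\nu$ on the complex $\nu/(2R)$-neighborhood of $[0,1]$. Let $\varphi$ map the unit disc conformally onto this neighborhood, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and $z_0=\varphi^{-1}(1)$ is real.

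Expand $(I-\varphi(z)M)^{-1}=\sum_j\psi_j(M)z^j$. Each $\psi_j$ is a real polynomial of degree at most $j$ that does not depend on $M$. Cauchy's estimate gives $\|\psi_j(M)\|\le2/\nu$. Take $\psi=\sum_{j\le d}z_0^j\psi_j$, with $d$ so large that $2(1+R)|z_0|^{d+1}/(\nu(1-|z_0|))\le1/2$. ∎

To apply $\psi$, we extend the system of Lim & Lee by a chain of auxiliary states:

$$\dot\lambda^0=-C\lambda^0-Ax,\qquad \dot\lambda^j=-C\lambda^j+B\lambda^{j-1}\quad(1\le j\le d),\qquad \dot x=u. \tag{3}$$

Chains of value functions appear in De Asis et al. (2020) and Schmitt et al. (2022). Here the chain is fed back into $x$ with signed weights.

**Lemma 3.2.** Let $R<1+\sigma$ and $u=\beta\sum_jc_j\lambda^j$. For a small constant $\beta>0$, the closed loop (3) has a Lyapunov matrix as in Lemma 2.1.

*Proof.* Put $\tilde M=C^{-1}B$ and $E_j=\tilde M^j(I-\tilde M)$. Then $CE_0=A$ and $CE_j=BE_{j-1}$. In the error coordinates $z^j=\lambda^j+E_jx$, with $z^{-1}=0$,

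$$\dot z^j=-Cz^j+Bz^{j-1}+E_ju,\qquad u=\beta\Big(\sum_jc_jz^j-\psi(\tilde M)(I-\tilde M)x\Big).$$

Since $\tilde M=C^{-1/2}MC^{1/2}$, Lemma 3.1 gives $x^\top C\psi(\tilde M)(I-\tilde M)x\ge\frac12x^\top Cx$. Choose a constant $\iota>0$ with $\sqrt\iota\|B\|\le1/(2\Lambda)$, and let $V=x^\top Cx+\sum_j\iota^j\|z^j\|^2$. Then

$$\dot V\le-\beta x^\top Cx-c\|z\|^2+K\beta\left(\|x\|\|z\|+\|z\|^2\right),$$

where $c$ and $K$ do not depend on $\beta$. For small $\beta$, this is uniformly negative definite. The change of coordinates and its inverse have norm at most $K$. ∎

The corresponding stochastic approximation is

$$\begin{aligned}
\lambda^0_{k+1}&=\lambda^0_k+\alpha_k\big(\rho_k\delta_k(\xi_k)-\phi_k^\top\lambda^0_k\big)\phi_k,\\
\lambda^j_{k+1}&=\lambda^j_k+\alpha_k\big(\gamma\rho_k\phi_k'^\top\lambda^{j-1}_k-\phi_k^\top\lambda^j_k\big)\phi_k,\\
\xi_{k+1}&=\xi_k+\alpha_k\beta\textstyle\sum_jc_j\lambda^j_k .
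\end{aligned} \tag{4}$$

It takes $O(n)$ time and memory per step and uses $d+1$ next-state values. To use only one, choose one of them uniformly at random, multiply it by $d+1$, and replace the others by zero. This preserves the mean update and (2). Lemma 2.1 gives the upper bound in Theorem 3.1(b).

### 3.3 Necessity of the correction above the threshold

The lower bound rests on the fact that one row of a random orthogonal matrix is hard to find from noisy one-sided queries.

**Lemma 3.3.** Fix $\vartheta>0$, and let $Q$ be Haar distributed on $O(n)$, $n\ge3$. Let $X_i,\zeta_i$, $i\le N$, be independent standard Gaussian vectors, independent of $Q$, and put

$$Y_i=\vartheta Q^\top X_i+\zeta_i.$$

Suppose an algorithm sees every $X_i$, makes at most $m$ adaptive linear or binary queries to each $Y_i$, and returns a unit vector $\hat e$. Then

$$\mathbb E\big(\hat e^\top Q^\top e_1\big)^2\le K\sqrt{\frac{m(n+N)\log^{13}n}{n^2}},$$

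where $K$ depends only on $\vartheta$.

*Proof sketch.* Rotate $Q$ in a plane containing a direction $e$ and integrate by parts. This shows that $(e^\top Q^\top e_1)^2$ is about $1/n$, unless the likelihood is sensitive to the rotation. The algorithm can create such sensitivity by querying $e$ often. We therefore account for each direction early, before much information about it has arrived, and exclude it from later rotations. Only a few directions need to be excluded. The error terms combine into the triangular part of a single matrix martingale, whose norm is small. The full proof is in Appendix A.3.

We now embed this problem in an MDP. The construction attaches a random rotation to a ladder of growing features, in the spirit of the counterexample of Tsitsiklis & Van Roy (1996).

**Theorem 3.2.** Let $\bar\rho>((1+\sigma)/\gamma)^4$. There is a constant $\Lambda_0$ such that, for all large $n$, the class $\mathcal P_n(1+\sigma,\sigma,\Lambda_0)$ contains a family of problems indexed by $Q\in O(n)$. They share $\phi,\pi,\mu$ and satisfy

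$$C=I,\qquad \rho_k\le\bar\rho,\qquad v^\pi=\phi^\top\xi^*,\qquad \|\xi^*\|\ge c.$$

If $Q$ is Haar distributed and $m(n+N)=o(n^2/\log^{13}n)$ along a sequence $n\to\infty$, then every sequence of $m$-semi-gradient algorithms satisfies

$$\mathbb E\|\hat\xi-\xi^*\|^2\ge(1-o(1))\,\mathbb E\|\xi^*\|^2 .$$

*Proof.* **Step 1: dynamics.** Choose $\kappa\in(0,1)$ and $g_1$ such that

$$g_0:=\frac{1+\sigma}{\gamma\kappa}<g_1<\bar\rho^{1/4}.$$

Put $\mu_0=1/\bar\rho$ and $J=\lceil3\log n/\log\bar\rho\rceil$. A state is a pair $(j,X)\in\{0,\dots,J\}\times\mathbb R^n$. The action *climb* sends $j$ to $j^+=\min(j+1,J)$, and the action *reset* sends it to $0$. Under either action,

$$X'=\kappa Q^\top X+\sqrt{1-\kappa^2}\,\zeta$$

for a fresh standard Gaussian $\zeta$.

The target policy always climbs, and the behavior policy climbs with probability $\mu_0$. Under $d^\mu$, the vector $X$ is standard Gaussian and independent of the level. The level has probabilities $d_j=(1-\mu_0)\mu_0^j$ for $j<J$, and $d_J=\mu_0^J\le n^{-3}$.

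**Step 2: features.** For $g\in[g_0,g_1]$, let $Z=\sum_jd_jg^{2j}\ge1$ and $\phi(j,X)=g^jX/\sqrt Z$. Then $C=I$ and

$$M=\gamma\kappa\big((1-\tau)g+\tau\big)Q,\qquad \tau=d_Jg^{2J}/Z\le(\mu_0g_1^2)^J\to0 .$$

For large $n$, continuity gives a $g\in[g_0,g_1]$ with $M=(1+\sigma)Q$. Fix this $g$. Then (1) holds with $R=1+\sigma$. Moreover, $\mathbb E(w^\top\phi_k)^4\le3/(1-\mu_0g_1^4)$ for unit $w$.

**Step 3: rewards.** Let $\Gamma=\gamma\kappa g\in[1+\sigma,g_1]$, and set

$$\xi^*=(I-\Gamma Q)^{-1}e_1=-\sum_{k\ge1}\Gamma^{-k}(Q^\top)^ke_1, \tag{5}$$

$$r(j,X)=Z^{-1/2}X^\top\big(g^jI-\gamma\kappa g^{j^+}Q\big)\xi^* .$$

Then $1/(1+g_1)\le\|\xi^*\|\le1/\sigma$, and $\phi^\top\xi^*$ solves the Bellman equation of $\pi$. Its expectation stays bounded along a trajectory from any fixed state, because there are finitely many levels. Telescoping gives $v^\pi=\phi^\top\xi^*$, so $\xi^*$ is the TD fixed point.

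On level $j$, the reward is $\phi^\top w_j$ with $\|w_j\|\le2/\sigma$, so its fourth moment is bounded. For $j<J$ we have $w_j=e_1$, which does not depend on $Q$.

**Step 4: reduction.** The sampled levels and actions are independent of $(Q,X_i,\zeta_i)$, so we treat them as part of the seed. With probability at least $1-N/n^3=1-o(1)$, no current state lies on level $J$. On this event, the algorithm can be simulated in the model of Lemma 3.3, with $\vartheta=\kappa/\sqrt{1-\kappa^2}$ and $Y_i=X_i'/\sqrt{1-\kappa^2}$. Let $\hat e$ be a unit vector parallel to its output on this event, and let $\hat e=e_1$ otherwise.

We claim that, for each fixed $k\ge1$,

$$\mathbb E\big(\hat e^\top(Q^\top)^ke_1\big)^2=\mathbb E\big((Q^{k-1}\hat e)^\top Q^\top e_1\big)^2\to0. \tag{6}$$

Fix an integer $D\ge1$, and append $k-1$ batches of $Dn$ fresh pairs. Starting from $v_0=\hat e$, compute

$$v_{l+1}=\frac1{\vartheta Dn}\sum_{i\in\text{batch }l+1}X_i\,(Y_i^\top v_l).$$

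This uses one query per pair. Given $Q$ and $v_l$, the vector $v_{l+1}$ has mean $Qv_l$ and total variance at most $K\|v_l\|^2/D$. Hence $\mathbb E\|v_{k-1}-Q^{k-1}\hat e\|^2\le K_k/D$, where $K_k$ is independent of $n$ and $D$.

Normalizing $v_{k-1}$ at most doubles its distance from the unit vector $Q^{k-1}\hat e$. Apply Lemma 3.3 to the normalized vector, with at most $N+kDn$ pairs. The limit superior in (6) is then at most $8K_k/D$. Letting $D\to\infty$ proves (6).

By (5), (6) and Minkowski's inequality, $\mathbb E(\hat e^\top\xi^*)^2\to0$. Finally, on the event above,

$$\|\hat\xi-\xi^*\|^2\ge\|\xi^*\|^2-(\hat e^\top\xi^*)^2 .$$

Since $c\le\|\xi^*\|\le1/\sigma$, the theorem follows. ∎

### 3.4 Matching bounds

**Lower bounds in Theorem 3.1.** Consider a one-action problem in which $s$ and $s'$ are independent standard Gaussian vectors and $\phi(s)=s$. Let the reward be $s^\top\xi^*$ plus standard Gaussian noise. Then $M=0$, and the problem lies in the class if $\|\xi^*\|\le1$ and $\Lambda\ge12$.

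Take $\xi^*\in\{\pm(4(n+N))^{-1/2}\}^n$. Neighboring hypotheses have Kullback–Leibler divergence at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $n/(16(n+N))$. Thus

$$N_m(\varepsilon)\ge n/(32\varepsilon)\ge n\qquad\text{for }\varepsilon\le1/32 .$$

Now let $R\ge1+\sigma$, and apply Theorem 3.2 with $\bar\rho=2((1+\sigma)/\gamma)^4$. For $\varepsilon\le1/(2(1+g_1)^2)$ and large $n$, it gives

$$m\big(n+N_m(\varepsilon)\big)\ge cn^2/\log^{13}n,$$

since otherwise a sequence of algorithms would contradict that theorem. The last two displays prove both lower bounds.

**Upper bound in Theorem 3.1(c).** Let $\Pi_k$ project onto a uniformly random set of $m$ coordinates. The matrix

$$S_k=\frac nm\,\phi_k\big(\Pi_k(\phi_k-\gamma\rho_k\phi_k')\big)^\top$$

costs $m$ queries and has mean $A$. The moment bounds and $\mathbb E\Pi_k=(m/n)I$ give

$$\max\big\{\|\mathbb ES_kS_k^\top\|,\ \|\mathbb ES_k^\top S_k\|\big\}\le v:=Kn^2/m.$$

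Under this condition, the robust mean estimator of Minsker (2018) uses $N_1$ samples to achieve $\|\hat A-A\|\le K\sqrt{v\log(4n/\varepsilon)/N_1}$ with probability at least $1-\varepsilon$. Taking $N_1=K(n^2/m)\log(n/\varepsilon)$ makes this error at most $\sigma/(3\Lambda)$. On that event, $\|\hat A^{-1}\|\le K$ and $\|I-\hat A^{-1}A\|\le1/2$.

On $Kn/\varepsilon$ further transitions, run

$$\xi_{k+1}=\xi_k+\alpha_k\hat A^{-1}\rho_k\delta_k(\xi_k)\phi_k .$$

Project the result onto a fixed ball containing every $\xi^*$ in the class, and return zero if $\hat A$ is singular. Lemma 2.1 with $W=I$ gives mean squared error $K\varepsilon$.

It remains to rescale $\varepsilon$ and to use $(n^2/m)\log(1/\varepsilon)\le2(n^2/m)\log n+n/\varepsilon$. This inequality follows by treating $1/\varepsilon\le n^2$ and $1/\varepsilon>n^2$ separately. Theorem 3.1 is proved. ∎

## 4 Examples

The table gives the number of transitions needed for a small constant error.

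| Region | TD(0) | Best $m$-semi-gradient algorithm | BTD |
|---|---|---|---|
| $R<\sqrt{1+\sigma^2}$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $\sqrt{1+\sigma^2}<R<1+\sigma$ | can be unstable | $\Theta(n)$ | $\Theta(n)$ |
| $R\ge1+\sigma$ | can be unstable | $\tilde\Theta(n^2/m)$ | $\Theta(n)$ |

The first TD(0) entry follows from Lemma 2.1 and the identity

$$2y^\top(I-M)y=\|y\|^2+\|(I-M)y\|^2-\|My\|^2 .$$

For the second row, take $n$ even and tune the ladder so that $M=RQ$, with zero rewards. Let $Q$ be a direct sum of plane rotations such that $M$ has eigenvalues $\sqrt{R^2-\sigma^2}\pm i\sigma$. These have real part greater than one, so TD and fitted value iteration are both unstable. Recursion (4) still has the optimal rate.

The third row can arise with little mismatch between the policies. Take $\gamma=0.99$ and $\sigma=0.01$, which is the conditioning guaranteed on-policy. Since $(1.01/0.99)^4<1/0.92$, Theorem 3.2 applies with a behavior policy that takes the target action 92% of the time.

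## 5 Conclusion

The term $A^\top\lambda$ can be removed from the backstepping design at a constant-factor cost exactly when $R<1+\sigma$. Otherwise, no semi-gradient algorithm improves by more than logarithmic factors on estimating the whole matrix $A$.

The lower bound is asymptotic in $n$, and its logarithmic exponent is not optimized. It uses continuous states and independent transitions. On a single trajectory, each next state is also the following current state, so a corresponding theorem would need a different access model.

## Appendix

### A.1 Technical details

For a random vector or matrix $U$, write $\|U\|_{L^p}=(\mathbb E\|U\|^p)^{1/p}$. We use three published inequalities.

**(F1)** (Burkholder, 1988.) For martingale differences $h_t$ in a Hilbert space and $r\ge2$,

$$\Big\|\big(\textstyle\sum_t\|h_t\|^2\big)^{1/2}\Big\|_{L^r}\le(r-1)\Big\|\sum_th_t\Big\|_{L^r}.$$

**(F2)** (Pisier & Xu, 1997; Pisier, 2000.) For $n\times n$ martingale differences $D_t$ and even $p\ge4$,

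$$\Big\|\sum_tD_t\Big\|_{L^p}^2\le Kp^2n^{2/p}\max\left\{\Big\|\sum_tD_t^\top D_t\Big\|_{L^{p/2}},\ \Big\|\sum_tD_tD_t^\top\Big\|_{L^{p/2}}\right\},$$

with $K$ absolute. This is their Schatten-norm inequality, with each trace bounded by $n$ times the spectral norm.

**(F3)** (Tropp, 2011, from Lieb's concavity theorem.) For adapted bounded symmetric $n\times n$ matrices $U_t$,

$$\mathbb E\operatorname{tr}\exp\sum_t\big(U_t-\log\mathbb E_{t-1}e^{U_t}\big)\le n.$$

We also need the triangular truncation bound of Kwapień & Pełczyński (1970) in the following form.

**Lemma A.1.** Let $P_1\succeq\dots\succeq P_T$ be orthogonal projectors, and let $\Delta_1,\dots,\Delta_T$ be orthogonal projectors with mutually orthogonal ranges. Put $L_T=1+\lceil\log_2T\rceil$. For every matrix $U$ and vectors $v_t$ of compatible sizes,

$$\Big\|\sum_tP_tU\Delta_t\Big\|\le L_T\|U\|,\qquad \Big\|\sum_tP_tv_tv_t^\top P_t\Big\|\le L_T^2\Big\|\sum_tv_tv_t^\top\Big\|.$$

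*Proof.* With $j=\lceil T/2\rceil$, split the first sum as

$$P_jU\sum_{t\le j}\Delta_t+\sum_{t\le j}(P_t-P_j)U\Delta_t+\sum_{t>j}P_tU\Delta_t .$$

The first term has norm at most $\|U\|$. The other two have orthogonal row spaces and orthogonal column spaces, so the norm of their sum is the larger of their norms. Induction proves the first inequality. For the second, let $U$ have columns $v_t$ and let the $\Delta_t$ be coordinate projectors. ∎

### A.2 Proof of Lemma 2.1

Let $V_k=\mathbb E(w_k-w^*)^\top W(w_k-w^*)$. Expanding one step gives

$$V_{k+1}\le(1-2c\alpha_k+Kn\alpha_k^2)V_k+Kn\alpha_k^2.$$

Take $K_1=2/c$, and take $K_2\ge3$ so large that $Kn\alpha_0\le c$. With $t=k+K_2n$, we obtain $V_{k+1}\le(1-2/t)V_k+K'n/t^2$. Since $V_0\le K$ and $(t-1)/t^2\le1/(t+1)$, induction gives $V_k\le K''n/t$. ∎

### A.3 Proof of Lemma 3.3

Fix the seed, and add trivial queries so that there are exactly $T=mN$. We may assume $m(n+N)\le n^2$. Put

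$$q=Q^\top e_1,\qquad \theta_i=\vartheta Q^\top X_i,\qquad p=2\lceil\log n\rceil .$$

Then $N\le e^p$ and $L_{T+1}\le Kp$.

Let $i_t$ be the index of query $t$. Let $\mathcal F_t$ be generated by all the $X_i$ and the first $t$ answers, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $Q$.

Let $\mathbb P_0$ be the law under which $Q$ and all $X_i,Y_i$ are independent, with the $Y_i$ standard Gaussian. The true law has density

$$\mathcal L=\exp\sum_i\big(\theta_i^\top Y_i-\vartheta^2\|X_i\|^2/2\big)$$

with respect to $\mathbb P_0$.

**Step 1: the information obtained from one sample.** Each answer is a function of the past and of one $Y_i$. By induction, under $\mathbb P_0$ the $Y_i$ are independent given $\mathcal G_t$. Their conditional laws $\nu_{i,t}$ are $\mathcal F_t$-measurable, and $\nu_{i,t}=\nu_{i,t-1}$ unless $i=i_t$. Bayes' formula gives

$$\bar\zeta_{i,t}:=\mathbb E[\zeta_i\mid\mathcal G_t]=\frac{\int y\,e^{\theta_i^\top y}\,\nu_{i,t}(dy)}{\int e^{\theta_i^\top y}\,\nu_{i,t}(dy)}-\theta_i .$$

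Define $h_t=\bar\zeta_{i_t,t}-\bar\zeta_{i_t,t-1}$. These are martingale differences, and $\bar\zeta_{i,t}=\sum_{l\le t,\,i_l=i}h_l$. The formula also shows that

$$h_t\text{ is determined by }\mathcal F_t\text{ and }\theta_{i_t}. \tag{7}$$

We claim that

$$\mathbb E\exp\big(\|\bar\zeta_{i,T}\|^2/4\big)\le4^m. \tag{8}$$

For binary queries, bounds of this kind appear in Barnes et al. (2020).

To prove (8), let $w$ be a $\mathcal G_T$-measurable unit vector with $w^\top\bar\zeta_{i,T}=\|\bar\zeta_{i,T}\|$. Fix $Q$, all the $X_l$, and all $\zeta_l$ with $l\ne i$. Then $w$ is a function of the $m$ answers about $Y_i$. Extend this function arbitrarily to impossible answer sequences.

For $\mathsf b\in\{0,1\}^m$, let $w_{\mathsf b}$ be its value when the binary queries to $Y_i$ are answered from $\mathsf b$ and the linear ones truthfully. Then $w_{\mathsf b}^\top\zeta_i$ is the last of at most $m+1$ adaptive linear measurements of $\zeta_i$. After Gram–Schmidt orthonormalization, these measurements are independent standard normals. Hence $(w_{\mathsf b}^\top\zeta_i)^2$ is dominated by a $\chi^2_{m+1}$ variable. Since $w$ is one of the $w_{\mathsf b}$,

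$$\mathbb E\exp\big((w^\top\zeta_i)^2/4\big)\le2^m2^{(m+1)/2}\le4^m.$$

Conditional Jensen's inequality proves (8).

Give each sample a clock,

$$\omega_{i,t}=\sum_{l\le t,\,i_l=i}\|h_l\|^2,\qquad \omega_i=\omega_{i,T}.$$

By (8) and (F1), $\|\omega_i\|_{L^r}\le Kmr^3$ for $r\ge1$. Set $\bar\omega=K_0mp^6$, with $K_0\ge1$ so large that $\|\omega_i\|_{L^{p(p+1)}}\le\bar\omega/e$.

Let $\omega^+=\sum_i\omega_i\mathbf 1\{\omega_i>\bar\omega\}$. Each summand is at most $\bar\omega(\omega_i/\bar\omega)^{p+1}$, and $N\le e^p$. Therefore

$$\|\omega^+\|_{L^p}\le\bar\omega,\qquad \|\max_i\omega_i\|_{L^p}\le2\bar\omega. \tag{9}$$

Finally, put

$$\Theta=p^7\bar\omega(n+N)/n^2,\qquad \ell=n\sqrt\Theta/p^7 .$$

It suffices to prove $\mathbb E(\hat e^\top q)^2\le K\sqrt\Theta$. We may therefore assume $\Theta\le1$, which gives $\ell\ge\bar\omega$. Note also that $\Theta\ge1/n$.

**Step 2: the excluded directions.** We sample the vectors $h_t$ according to their squared lengths, as in Frieze et al. (2004). The sampling must reveal no additional information about $Q$, so we fix its randomness in advance.

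Let $\Xi_1,\dots,\Xi_N$ be independent Poisson processes of rate $1/\ell$ on $(0,\bar\omega]$. They are independent of everything else under both laws. Add them to every $\mathcal G_t$, which changes none of the conditional expectations above.

Let $\mathcal I=\{i:\Xi_i\ne\emptyset\}$. Call query $t$ *marked* if $\Xi_{i_t}$ has a point in $(\omega_{i_t,t-1},\omega_{i_t,t}]$. The total number $k$ of Poisson points satisfies

$$\mathbb Ek=N\bar\omega/\ell\le n\sqrt\Theta. \tag{10}$$

For $0\le t\le T$, let $P_t$ project onto the orthogonal complement of

$$\operatorname{span}\big(\{\theta_i:i\in\mathcal I\}\cup\{h_l:l\le t,\ l\text{ marked}\}\big).$$

Define $P_{T+1}$ by adding $\hat e$ to the last span, and put $\mathcal G_{T+1}=\mathcal G_T$. Let $\Delta_t=P_{t-1}-P_t$ and $\Delta=P_0-P_{T+1}$. Then

$$\operatorname{rank}\Delta_t\le1,\qquad \operatorname{rank}\Delta\le k+1,\qquad \operatorname{rank}P_t\ge n-2k-1.$$

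Each $P_t$ is $\mathcal G_t$-measurable. A marked query always concerns an index in $\mathcal I$. So, by (7), each $P_t$ is also measurable with respect to the sigma-field $\mathcal A$ generated by all $X_i,Y_i,\Xi_i$ and by the $\theta_i$ with $i\in\mathcal I$.

**Step 3: integration by parts.** Under $\mathbb P_0$ and given $\mathcal A$, the matrix $Q$ is uniform among the orthogonal matrices with the prescribed values $Q^\top X_i$, $i\in\mathcal I$. Its conditional law is therefore invariant under $Q^\top\mapsto OQ^\top$, for every orthogonal $O$ that fixes these values.

Fix $t$, and work on the $\mathcal A$-measurable event $\Delta_t\ne0$. Write $\Delta_t=ee^\top$, and let $w$ be a unit vector in the range of $P_t$, both chosen $\mathcal A$-measurably. The rotations $O=\exp(s(ew^\top-we^\top))$ fix every $\theta_i$ with $i\in\mathcal I$. At $s=0$, they give

$$\frac d{ds}(e^\top q)(w^\top q)=(w^\top q)^2-(e^\top q)^2,\qquad \frac d{ds}\log\mathcal L=w^\top Ge,$$

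where

$$G=\sum_i(\theta_iY_i^\top-Y_i\theta_i^\top)=\sum_i(\theta_i\zeta_i^\top-\zeta_i\theta_i^\top).$$

By invariance, the derivative of $\mathbb E_0[(e^\top q)(w^\top q)\mathcal L\mid\mathcal A]$ vanishes. We may differentiate under the integral, because the integrand is smooth on a compact group. Dividing by $\mathbb E_0[\mathcal L\mid\mathcal A]$ gives

$$\mathbb E\big[(e^\top q)^2\mid\mathcal A\big]=\mathbb E\big[(w^\top q)^2+(e^\top q)(w^\top q)\,w^\top Ge\mid\mathcal A\big].$$

Summing over an orthonormal basis of the range of $P_t$ and taking expectations yields

$$\mathbb E\big[\operatorname{rank}(P_t)\|\Delta_tq\|^2\big]=\mathbb E\big[\operatorname{rank}(\Delta_t)\|P_tq\|^2\big]+\mathbb E\big[q^\top P_tG\Delta_tq\big]. \tag{11}$$

The variables $q,P_t,\Delta_t$ are $\mathcal G_t$-measurable. We may thus replace $G$ in (11) by

$$G_t:=\mathbb E[G\mid\mathcal G_t]=\sum_{l\le\min(t,T)}\big(\theta_{i_l}h_l^\top-h_l\theta_{i_l}^\top\big).$$

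Define the matrix martingale

$$H=\sum_{l\le T}D_l,\qquad D_l=P_{l-1}\theta_{i_l}h_l^\top P_{l-1}.$$

For $l\le t$, we have $P_tP_{l-1}=P_t$ and $P_{l-1}\Delta_t=\Delta_t$. For $l>t$, we have $P_{l-1}\Delta_t=0$. Consequently,

$$P_tG_t\Delta_t=P_t(H-H^\top)\Delta_t .$$

Sum (11) over $1\le t\le T+1$, and put $a=\mathbb E\|\Delta q\|^2$. We have $\sum_t\|\Delta_tq\|^2=\|\Delta q\|^2\le1$ and $\Delta_tq=\Delta_t\Delta q$. The rank bounds, Lemma A.1 and Cauchy–Schwarz give

$$na\le3\mathbb Ek+2+Kp\sqrt{a\,\mathbb E\|H\|^2}.$$

Solving this inequality and using (10), we obtain

$$a\le K\sqrt\Theta+Kp^2\,\mathbb E\|H\|^2/n^2. \tag{12}$$

**Step 4: little information accumulates in the remaining directions.** Let $P_t'$ project onto the orthogonal complement of the marked vectors $h_l$, $l\le t$, alone. Put $v_t=P_{t-1}'h_t$ and $\Sigma=\sum_tv_tv_t^\top$. We show that

$$\|\Sigma\|_{L^p}\le Kp\ell. \tag{13}$$

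Condition on $Q$ and all $X_i,Y_i$. The $h_t$ are then fixed, and the indicators $\chi_t$ of the marks are independent. Let

$$U_t=\chi_tv_tv_t^\top/\|h_t\|^2,\qquad \bar U_t=\mathbb E[U_t\mid\chi_1,\dots,\chi_{t-1}],$$

with $U_t=0$ when $h_t=0$. The marked $v_t$ are mutually orthogonal, so $\sum_tU_t\preceq I$.

Since $e^{-s}\le1-s/2$ on $[0,1]$ and $\log s\le s-1$, we have $\log\mathbb E_{t-1}e^{-U_t}\preceq-\bar U_t/2$. Applying (F3) to $-U_t$ gives

$$\mathbb E\exp\Big(\tfrac12\Big\|\sum_t\bar U_t\Big\|-1\Big)\le n,\qquad\text{and hence}\qquad\Big\|\sum_t\bar U_t\Big\|_{L^p}\le Kp.$$

If $\omega_{i_t}\le\bar\omega$, then query $t$ is marked with probability $1-e^{-\|h_t\|^2/\ell}\ge\|h_t\|^2/(2\ell)$. In this case, $v_tv_t^\top\preceq2\ell\bar U_t$. The other queries contribute at most $\omega^+$ to $\|\Sigma\|$. Thus

$$\|\Sigma\|\le2\ell\Big\|\sum_t\bar U_t\Big\|+\omega^+,$$

and (13) follows from (9) and $\bar\omega\le\ell$.

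**Step 5: conclusion.** Since $P_{t-1}\preceq P_{t-1}'$, we have $P_{t-1}h_t=P_{t-1}v_t$. Lemma A.1 gives

$$\Big\|\sum_tD_t^\top D_t\Big\|\le Kp^2\|\Sigma\|\max_i\|\theta_i\|^2,\qquad \Big\|\sum_tD_tD_t^\top\Big\|\le Kp^2\Big\|\sum_i\theta_i\theta_i^\top\Big\|\max_i\omega_i .$$

The standard bounds for Gaussian vectors and matrices, with $N\le e^p$, give

$$\big\|\max_i\|\theta_i\|^2\big\|_{L^p}\le Kn,\qquad \Big\|\sum_i\theta_i\theta_i^\top\Big\|_{L^p}\le K(n+N).$$

By (F2), Hölder's inequality, (9) and (13),

$$\mathbb E\|H\|^2\le Kp^4\big(pn\ell+\bar\omega(n+N)\big).$$

Substituting into (12) gives $a\le K(\sqrt\Theta+p^7\ell/n+\Theta)\le K\sqrt\Theta$.

Finally, $P_{T+1}\hat e=0$, so

$$(\hat e^\top q)^2\le\|(I-P_0)q\|^2+\|\Delta q\|^2 .$$

The first term is the squared length of the projection of $e_1$ onto $\operatorname{span}\{X_i:i\in\mathcal I\}$. Given $\mathcal I$, this is a uniformly random subspace of dimension at most $|\mathcal I|\le k$. That term therefore has mean at most $\mathbb Ek/n\le\sqrt\Theta$. We conclude that

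$$\mathbb E(\hat e^\top q)^2\le K\sqrt\Theta\le K\sqrt{\frac{m(n+N)\log^{13}n}{n^2}}. \qquad ∎$$
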